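# Optimal Rates for a Small Immigration Parameter in Multitype Continuous-state Branching Diffusions

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate one immigration parameter of a stationary subcritical multitype branching diffusion from $n$ low frequency observations. The other parameters are fixed, and the remaining immigration is assumed to reach every type. We prove a lower bound and attain it up to constants, uniformly as the parameter decreases to zero. For two types, the optimal rate at $a_2=0$ is $n^{-1/\beta}$, $(n\log n)^{-1/2}$ or $n^{-1/2}$, according as $\beta=2a_1/\sigma_1^2$ is below, equal to or above $2$. Weighted conditional least squares with a fixed weight gives only $n^{-1/2}$. At the end of a chain of $d\ge3$ types, with no other immigration except at the first type, the detection threshold is the reciprocal of a tower of $d-2$ exponentials. The estimator is explicit. It needs only root-$n$ estimates of the other parameters, which least squares supplies in both cases.

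## 1 Introduction

Continuous-state branching processes with immigration (CBI-processes), constructed by Kawazu and Watanabe (1971), serve as models for populations and for interest rates. The one-type diffusion is the model of Cox et al. (1985). Its two-type version solves

$$
\begin{cases}
dX_1(t)=(a_1-b_{11}X_1(t)+b_{12}X_2(t))\,dt+\sigma_1\sqrt{X_1(t)}\,dW_1(t),\\
dX_2(t)=(a_2+b_{21}X_1(t)-b_{22}X_2(t))\,dt+\sigma_2\sqrt{X_2(t)}\,dW_2(t).
\end{cases}\tag{1.1}
$$

Xu (2013) studied the conditional least squares estimators (CLSEs) of the parameters in (1.1), and their weighted versions (WCLSEs), from observations at integer times. He obtained asymptotic normality at rate $\sqrt n$. In his main example, $X_1$ is the interest rate of a dominant currency and $X_2$ that of a currency which follows it. The long-term mean of the follower then has two parts, one inherited from $X_1$ and one proportional to $a_2$. We ask how small this second part can be and still be measured.

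Suppose that $a_1,b_{21}>0$ and $b_{12}b_{21}<b_{11}b_{22}$, and put $\beta=2a_1/\sigma_1^2$. Uniformly in $a_2\in[0,1]$, the smallest possible order of the error is

$$
r_n(a_2)=\begin{cases}
n^{-1/\beta}+a_2^{1-\beta/2}\,n^{-1/2}, & \beta<2,\\
\big(n\log[e/(a_2\vee n^{-1})]\big)^{-1/2}, & \beta=2,\\
n^{-1/2}, & \beta>2.
\end{cases}\tag{1.2}
$$

In contrast, the asymptotic variance of the WCLSE is bounded below by a positive constant that depends neither on $a_2$ nor on the weight. So the CLSE has the optimal order when $a_1>\sigma_1^2$. When $a_1\le\sigma_1^2$, every WCLSE loses an unbounded factor as $a_2\downarrow0$.

The following picture explains (1.2), although the proofs do not use it. When $X_1$ is close to a small value $y$, the variable $\log(1/X_2)$ is often of order $1/(a_2+b_{21}y)$. Such an observation reveals $a_2$ on the scale $y$, and the smallest $y$ in the sample is about $n^{-1/\beta}$. If $a_2=0$, then $X_2$ becomes as small as $\exp(-n^{1/\beta})$. A third type fed by $X_2$ should then reveal its own immigration on that scale. We therefore treat the $d$-type equation

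$$
dX_j(t)=\big(a_j-(BX(t))_j\big)\,dt+\sigma_j\sqrt{X_j(t)}\,dW_j(t),\qquad 1\le j\le d.\tag{1.3}
$$

For one type, estimation at a fixed sampling interval was studied by Overbeck and Rydén (1997), and from continuous observations by Overbeck (1998). Local asymptotic normality at fixed positive parameters is proved by Amengual and Puig-Codina (2026) for a fixed interval. It is proved at high frequency by Ben Alaya et al. (2020) and, under the strict Feller condition, by Ning (2026). Kammerer and Stummer (2010) bounded Hellinger integrals for one-type branching processes and their diffusion limits. Nonstandard least squares limits arise from heavy-tailed jumps in Li and Ma (2015), and from criticality in Barczy, Körmendi and Pap (2015). Friesen et al. (2019) studied the boundary of multitype processes by a comparison that discards the input from the other types. That input is what determines our rates. We know of no earlier information bound for (1.3) that is uniform in a vanishing immigration parameter.

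The main difficulty is the lower bound. The transition density is not explicit, and type $d$ is far below the Feller boundary. We replace the diffusion by a Poisson sample of it, which evolves as a discrete branching process. This is the skeleton construction; see Fekete et al. (2017, 2018), Johnston and Lambert (2019) and Foucart and Hénard (2025). On the skeleton, an extra immigrant of type $d$ can be imitated by a birth of another type followed by a change of type. We exploit this by a path comparison in the spirit of Diaconis and Saloff-Coste (1993). The estimator comes from a generator moment condition of the kind introduced by Hansen and Scheinkman (1995).

Section 2 describes the small values and the mixing of the process. Section 3 examines the WCLSEs and defines the new estimator. Section 4 states the lower bound and the optimal rates. The proofs are collected in Section 5.

## 2 Multitype CBI-processes and their small values

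In (1.3), let $d\ge2$ and let the $W_j$ be independent Brownian motions. The matrix $B$ has diagonal entries $b_{jj}$ and off-diagonal entries $-b_{ij}\le0$. For $i\ne j$, draw an arrow $j\to i$ if $b_{ij}>0$. Call $j$ a *source* if $j<d$ and $a_j>0$. The next condition is assumed throughout.

**Condition 2.1.** All $\sigma_j$ are positive, $a_1,\dots,a_{d-1}\ge0$, and the eigenvalues of $B$ have positive real parts. Every type is a source or can be reached from a source along arrows.

The parameter of interest is $a_d=\varepsilon\in[0,1]$, and all other parameters are fixed. The positive constants $c,C$, and those implicit in $\asymp$ and $O(1)$, may depend on the fixed parameters but never on $\varepsilon$. Write $A=(a_1,\dots,a_d)^{\mathrm T}$, $\alpha_j=\sigma_j^2/2$ and $|x|=\sum_j|x_j|$.

Equation (1.3) has a unique nonnegative solution; see Duffie et al. (2003) and Barczy, Li and Pap (2015). Its generator is $\mathcal L=\sum_j[\alpha_jx_j\partial_j^2+(A-Bx)_j\partial_j]$, and its transition kernel satisfies

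$$
\int e^{-\langle\lambda,y\rangle}Q^\varepsilon_t(x,dy)=\exp\Big\{-\langle x,v(t,\lambda)\rangle-\int_0^t\langle A,v(s,\lambda)\rangle ds\Big\}\tag{2.1}
$$

for $\lambda\in[0,\infty)^d$. Here $v(0,\lambda)=\lambda$ and

$$
v_j'=-\phi_j(v),\qquad \phi_j(\lambda)=b_{jj}\lambda_j-\sum_{i\ne j}b_{ij}\lambda_i+\alpha_j\lambda_j^2.\tag{2.2}
$$

The linear part of $\phi$ is $B^{\mathrm T}$, which matters because the arrows are directed. As in Theorem 2.2 of Xu (2013), the exponential decay of $v$ (Lemma 5.1 below) shows that $Q_t^\varepsilon(x,\cdot)$ converges weakly to the stationary law $\pi_\varepsilon$, where

$$
\int e^{-\langle\lambda,y\rangle}\pi_\varepsilon(dy)=e^{-\langle A,V(\lambda)\rangle},\qquad V(\lambda)=\int_0^\infty v(t,\lambda)\,dt.\tag{2.3}
$$

Under $\mathbf P_\varepsilon$ the process is stationary. We write $X$ for a vector with law $\pi_\varepsilon$, and put $Z=\max\{0,\log(1/X_d)\}$.

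Let $\ell(j)$ be the length of the shortest directed path from $j$ to $d$. Thus $\ell(d)=0$, and $\ell(j)=\infty$ if there is no such path. Put $L_1(z)=1+z$ and $L_{m+1}(z)=1+\log L_m(z)$, and define

$$
\beta_m=\sum_{j:\,\ell(j)=m}\frac{2a_j}{\sigma_j^2},\qquad p(z)=\prod_{m=1}^{d-1}L_m(z)^{-\beta_m},\qquad z\ge0.\tag{2.4}
$$

At least one $\beta_m$ is positive. Hence $p$ decreases strictly to zero, and it is regularly varying with index $-\beta_1$.

**Theorem 2.2.** *The law $\pi_\varepsilon$ is concentrated on $(0,\infty)^d$. For $z\ge0$ and $\varepsilon\in[0,1]$,*

$$
\mathbf E_\varepsilon\exp(-e^zX_d)\asymp e^{-\varepsilon z/\alpha_d}p(z),\tag{2.5}
$$

$$
c\,e^{-2\varepsilon z/\alpha_d}p(z)\le\mathbf P_\varepsilon(Z>z)\le Ce^{-\varepsilon z/\alpha_d}p(z).\tag{2.6}
$$

Each arrow between a source and type $d$ thus contributes one more logarithm. A similar iteration of $\lambda\mapsto\log(1+\lambda)$ defines the iterated subordinators of Šikić et al. (2006). We also need a mixing bound that is uniform in $\varepsilon$.

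**Theorem 2.3.** *For $f\in L^2(\pi_\varepsilon)$ and $t\ge0$,*
$$\|Q_t^\varepsilon f-\pi_\varepsilon(f)\|_{L^2(\pi_\varepsilon)}\le Ce^{-ct}\|f\|_{L^2(\pi_\varepsilon)}.$$
*In particular, $\operatorname{Var}_\varepsilon\sum_{m=1}^nf(X(m))\le Cn\,\pi_\varepsilon(f^2)$.*

## 3 WCLSEs and a logarithmic estimator of $a_d$

We observe $X(0),\dots,X(n)$. With $\gamma=e^{-B}$ and $\rho=B^{-1}(I-e^{-B})A$,

$$
X(m)=\rho+\gamma X(m-1)+\zeta_m,\tag{3.1}
$$

where the $\zeta_m$ are martingale differences. The WCLSE $(\hat\rho,\hat\gamma)$ is the least squares fit of (3.1) with weights $g(X(m-1))$. It yields $\hat B=-\log\hat\gamma$ and $\hat A=\hat B(I-\hat\gamma)^{-1}\hat\rho$, with the principal logarithm. Estimators are set to zero where their formulas are undefined.

**Condition 3.1.** The eigenvalues of $B$ have imaginary parts in $(-\pi,\pi)$.

This condition is needed only to take the logarithm. It holds when $d=2$ and when the graph has no directed cycle, since the eigenvalues are then real.

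**Proposition 3.2.** *Assume Condition 3.1. Let $g>0$ satisfy $\mathbf E_\varepsilon[g(X)^2(1+|X|)^4]<\infty$. Then the WCLSE of $a_d$ satisfies $\sqrt n(\hat a_d-\varepsilon)\to\mathcal N(0,s^2)$ in law. Moreover $s^2\ge c$, with $c$ independent of $g$ and $\varepsilon$.*

Call random variables $\xi_{n,\varepsilon}$ *uniformly tight* if for each $\eta>0$ there are $M$ and $n_0$ such that $\mathbf P_\varepsilon(|\xi_{n,\varepsilon}|>M)\le\eta$ for all $n\ge n_0$ and $\varepsilon\in[0,1]$. We use preliminary estimators $\tilde b_{dj}$ and $\tilde\sigma_d^2$ such that

$$
\sqrt n\Big(\sum_{j=1}^d|\tilde b_{dj}-b_{dj}|+|\tilde\sigma_d^2-\sigma_d^2|\Big)\quad\text{is uniformly tight.}\tag{3.2}
$$

The true values qualify if they are known. Otherwise least squares suffices.

**Proposition 3.3.** *Assume Condition 3.1 and take $g\equiv1$. Then $\sqrt n(\hat A-A)$ and $\sqrt n(\hat B-B)$ are uniformly tight. If $\bar X$ and $\hat\Gamma$ are the sample mean and covariance, then (3.2) holds for the last row of $\hat B$ and $\tilde\sigma_d^2=2(\hat B\hat\Gamma)_{dd}/\bar X_d$.*

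For $\varepsilon>0$, the relation $\pi_\varepsilon(\mathcal Lf)=0$, applied to a function of $x_d$ alone, will give

$$
\varepsilon\,\mathbf E_\varepsilon Z^2=\mathbf E_\varepsilon\big[\sigma_d^2Z+(BX)_dZ^2\big].
$$

Our estimator is the empirical version of this identity. We use it also at $\varepsilon=0$, where $\mathbf E_0Z^2$ may be infinite.

**Definition 3.4.** Replace by zero every $\tilde b_{dj}$ smaller than $n^{-1/4}$. Let $Z(m)=\max\{0,\log(1/X_d(m))\}$, and put

$$
\check\varepsilon_n=\frac{\sum_{m=1}^n\Big[\tilde\sigma_d^2Z(m)+\big(\tilde b_{dd}X_d(m)-\sum_{j<d}\tilde b_{dj}X_j(m)\big)Z(m)^2\Big]}{\sum_{m=1}^nZ(m)^2}.\tag{3.3}
$$

The *logarithmic estimator* $\hat\varepsilon_n$ is the point of $[0,1]$ nearest to $\check\varepsilon_n$.

The definition uses neither the graph nor the exponents $\beta_m$.

## 4 Lower bound and optimal rates

For $\varepsilon>0$ put

$$
J(\varepsilon)=\int_0^{1/\varepsilon}zp(z)\,dz,\qquad H(\varepsilon)=\varepsilon^2J(\varepsilon)=\int_0^1y\,p(y/\varepsilon)\,dy.
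$$

The function $J$ is decreasing, while $H$ is continuous and strictly increasing from $H(0)=0$. Also,

$$
p(1/\varepsilon)\le2H(\varepsilon),\qquad H(M\varepsilon)\le M^2H(\varepsilon)\quad(M\ge1).\tag{4.1}
$$

The difficulty of distinguishing two parameter values is measured by

$$
\mathcal D(\varepsilon,\varepsilon')=(\varepsilon-\varepsilon')^2J(\varepsilon\vee\varepsilon')=\Big(1-\frac{\varepsilon\wedge\varepsilon'}{\varepsilon\vee\varepsilon'}\Big)^2H(\varepsilon\vee\varepsilon'),\tag{4.2}
$$

with $\mathcal D(0,0)=0$. Let $\mathrm{TV}_n(\varepsilon,\varepsilon')\in[0,1]$ be the total variation distance between the two laws of $(X(0),\dots,X(n))$. The lower bound below holds even when all other parameters are known.

**Theorem 4.1.** *For all $n\ge1$ and $\varepsilon,\varepsilon'\in[0,1]$,*

$$
\mathrm{TV}_n(\varepsilon,\varepsilon')\le C\sqrt{n\mathcal D(\varepsilon,\varepsilon')}.\tag{4.3}
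$$

*The same bound, with the same $C$, holds for observations at any deterministic times $t_0<\dots<t_n$.*

*Consequently there are $c_0>0$ and $n_0$ with the following property. For $n\ge n_0$ and every $\varepsilon\in[0,1]$, there is $\varepsilon'\in[0,1]$ such that every estimator $T_n\in[0,1]$ satisfies*

$$
\max_{e\in\{\varepsilon,\varepsilon'\}}\mathbf P_e\big(n\mathcal D(T_n,e)\ge c_0\big)\ge\tfrac14 .
$$

**Theorem 4.2.** *If the preliminary estimators satisfy (3.2), then $n\mathcal D(\hat\varepsilon_n,\varepsilon)$ is uniformly tight.*

The two theorems settle the testing problem, without Condition 3.1.

**Corollary 4.3.** *For sequences $\varepsilon_n,\varepsilon_n'\in[0,1]$,*

$$
\begin{aligned}
\mathrm{TV}_n(\varepsilon_n,\varepsilon_n')\to0&\iff n\mathcal D(\varepsilon_n,\varepsilon_n')\to0,\\
\mathrm{TV}_n(\varepsilon_n,\varepsilon_n')\to1&\iff n\mathcal D(\varepsilon_n,\varepsilon_n')\to\infty.
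\end{aligned}
$$

*In particular, $a_d=0$ can be tested consistently against $a_d=\varepsilon_n$ if and only if $nH(\varepsilon_n)\to\infty$. In that case, under (3.2), the test $\{\hat\varepsilon_n>\varepsilon_n/2\}$ is consistent, and $\hat\varepsilon_n/\varepsilon_n\to1$ in $\mathbf P_{\varepsilon_n}$-probability.*

In the next two corollaries, $\hat\varepsilon_n$ uses the preliminary estimators of Proposition 3.3, so no parameter needs to be known.

**Corollary 4.4 (two types).** *Let $d=2$, and let $r_n$ be given by (1.2). Then $|\hat\varepsilon_n-\varepsilon|/r_n(\varepsilon)$ is uniformly tight. Conversely, there is $c>0$ such that, for all large $n$ and every $\varepsilon\in[0,1]$, some $\varepsilon'\in[0,1]$ satisfies $|\varepsilon-\varepsilon'|\ge c\,r_n(\varepsilon)$ and $\mathrm{TV}_n(\varepsilon,\varepsilon')\le1/2$.*

**Corollary 4.5 (chains).** *Let $d\ge3$, and let the arrows be $1\to2\to\dots\to d$. Suppose that $a_1>0$ and $a_2=\dots=a_{d-1}=0$, and put $\beta=2a_1/\sigma_1^2$. For $s_n\to\infty$, let*

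$$
\varepsilon_n=1\Big/\underbrace{\exp\circ\dots\circ\exp}_{d-2\text{ times}}(s_n).
$$

*Then $a_d=0$ can be tested consistently against $a_d=\varepsilon_n$ if and only if $s_n/n^{1/\beta}\to0$. In that case $\hat\varepsilon_n/\varepsilon_n\to1$ in $\mathbf P_{\varepsilon_n}$-probability. All tests are asymptotically powerless if and only if $s_n/n^{1/\beta}\to\infty$.*

**Remark 4.6.** For fixed $a_d>0$, Theorem 4.1 shows that the rate $\sqrt n$ of Xu (2013) cannot be improved. The gain there is the factor $J(a_d)^{-1/2}$ in the error. Our results identify orders, not sharp constants or limit laws. The fast rates rely on observing very small values of $X_d$ exactly, and we make no claim for rounded or noisy data.

## 5 Proofs

We omit the subscript $\varepsilon$ when there is no ambiguity. The system (2.2) is cooperative, so the comparison theorem applies and $v(t,\lambda)$ increases with $\lambda$. The matrix $B^{-1}=\int_0^\infty e^{-Bt}dt$ has nonnegative entries. Hence $\omega=(B^{\mathrm T})^{-1}\mathbf 1$ has positive entries. Fix $\kappa>0$ with $B^{\mathrm T}\omega\ge2\kappa\omega$. This inequality also shows that $b_{jj}>0$.

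**Lemma 5.1.** *For all $\lambda\in[0,\infty)^d$, $t\ge0$ and $j$,*

$$
|v(t,\lambda)|\le\frac{Ce^{-\kappa t}|\lambda|}{1+|\lambda|t},\tag{5.1}
$$

$$
\alpha_jV_j(\lambda)=\log\Big(1+\lambda_j+\sum_{i\ne j}b_{ij}V_i(\lambda)\Big)+O(1).\tag{5.2}
$$

*If $j\to d$, then $v_d(t,N\mathbf 1)\le Cv_j(t,N\mathbf 1)$ for all $t\ge0$ and all large $N$.*

**Proof.** Let $\alpha_*=\min_j\alpha_j\omega_j$. If $y'=-2\kappa y-\alpha_*y^2$ and $y(0)\omega\ge\lambda$, then $y\omega$ is a supersolution of (2.2). Solving for $y$ and using $1-e^{-2\kappa t}\ge2\kappa te^{-\kappa t}$ gives (5.1).

For (5.2), put

$$
F=\sum_{i\ne j}b_{ij}v_i,\qquad M=\lambda_j+\int_0^\infty F(s)\,ds,\qquad y(t)=\exp\Big(\alpha_j\int_0^tv_j(s)\,ds\Big).
$$

Then $y''+b_{jj}y'=\alpha_jFy$, with $y(0)=1$, $y'(0)=\alpha_j\lambda_j$ and $y'\ge0$. Therefore

$$
y'(t)\le\alpha_jM+\alpha_j\int_0^tsF(s)\sup_{[0,s]}y'\,ds.
$$

By (5.1), $sF(s)\le Ce^{-\kappa s}$. Gronwall's inequality gives $y'\le CM$, so $1\le y(s)\le1+CMs$. Since $y'(\infty)=0$, integrating the equation for $y$ gives

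$$
b_{jj}(y(\infty)-1)=\alpha_j\lambda_j+\alpha_j\int_0^\infty Fy\,ds\asymp M.
$$

This proves (5.2).

Finally, take $\lambda=N\mathbf 1$. For $t\le1$, the inequality $v_j'\ge-b_{jj}v_j-\alpha_jv_j^2$ gives $v_j\ge cN/(1+Nt)$, and the claim follows from (5.1). For large $N$ we have $\phi(N\mathbf 1)\ge0$, so $v$ is nonincreasing in $t$. Hence for $t\ge1$ we have $b_{dj}v_d\le b_{jj}v_j+\alpha_jv_j^2\le Cv_j$. ∎

**Proof of Theorem 2.2.** Take $\lambda=se_i$ and let $s\to\infty$. By (5.2), $V_j\to\infty$ for $j=i$ and for every $j$ with a path to $i$. One such $j$ is a source, so (2.3) gives $\mathbf P(X_i=0)=0$.

Now take $\lambda=e^ze_d$, and put $\bar V_m=1+\max\{V_j:\ell(j)\ge m\}$. By (5.2), $\bar V_0\le C(1+z+\log\bar V_0)$. Hence $\bar V_0\le CL_1(z)$, and a second use of (5.2) gives

$$
\alpha_dV_d=z+O(1).\tag{5.3}
$$

An arrow $j\to i$ satisfies $\ell(i)\ge\ell(j)-1$. Thus $\bar V_m\le C(1+\log\bar V_{m-1})$ for $m\ge1$, and so $\bar V_m\le CL_{m+1}(z)$.

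If $\ell(j)=m\in[1,\infty)$, then some arrow $j\to i$ has $\ell(i)=m-1$. Induction on $m$, starting from (5.3), now gives

$$
1+\sum_{i\ne j}b_{ij}V_i\asymp L_m(z),\qquad \alpha_jV_j=\log L_m(z)+O(1).\tag{5.4}
$$

The equations for the types with $\ell(j)=\infty$ form a closed system with zero initial data, so $V_j=0$ for these types. Substitution in (2.3) proves (2.5).

The upper bound in (2.6) follows from $1_{\{Z>z\}}\le\exp(1-e^zX_d)$. For the lower bound, use

$$
\mathbf E\exp(-e^{2z}X_d)\le\mathbf P(Z>z)+\exp(-e^z).
$$

This gives the claim for $z\ge z_0$, with $z_0$ independent of $\varepsilon$. Monotonicity gives it for $z<z_0$. ∎

**Lemma 5.2.** *We have $\mathbf E|X|^m\le C^mm!$ for all integers $m\ge0$. Moreover, $\mathbf E\mathcal Lf(X)=0$ for every $C^2$ function $f$ whose derivatives up to order two have polynomial growth. With $S=\sum_{j=1}^db_{dj}X_j$,*

$$
\mathbf E[S^2;Z>z]\le C(1+z)^{-2}p(z)e^{-c\varepsilon z},\qquad z\ge0.\tag{5.5}
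$$

**Proof.** For $s(x)=\langle\omega,x\rangle$ we have $\mathcal Ls^m\le Cm^2s^{m-1}-2\kappa ms^m$. Induction bounds the $m$th moment of the process started at zero by $C^mm!$, uniformly in time. Fatou's lemma transfers this bound to $\pi_\varepsilon$. Itô's formula and stationarity then give $\mathbf E\mathcal Lf(X)=0$.

Let $Y=\sum_{j<d}b_{dj}X_j$ and $\lambda=e^z$. The functions $f_q(z)=\mathbf E[Y^qe^{-\lambda X_d}]$ are nonincreasing in $z$. Apply the generator identity to $Y^qe^{-\lambda X_d}$ and divide by $\lambda$. For $q=0,1$ this gives

$$
f_{q+1}+\varepsilon f_q=-(\alpha_d+b_{dd}/\lambda)f_q'+\lambda^{-1}\mathbf E[e^{-\lambda X_d}\mathcal LY^q]\le-Cf_q'+Ce^{-z}.
$$

Integration over $[z/2,z]$ yields $f_{q+1}(z)\le Cz^{-1}(f_q(z/2)+e^{-z/2})$. Hence, by (2.5), for $z\ge1$,

$$
f_2(z)\le Cz^{-2}\big(f_0(z/4)+e^{-z/4}\big)\le Cz^{-2}p(z)e^{-c\varepsilon z}.
$$

Now $\mathbf E[Y^2;Z>z]\le ef_2(z)$, and $X_d<e^{-z}$ on $\{Z>z\}$. This proves (5.5) for $z\ge1$. The case $z<1$ follows from the moment bound. ∎

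**Proof of Theorem 2.3.** We use multi-index notation. Choose $\eta>0$ so that $\mathbf Ee^{2\eta|X|}\le C$. We first show that

$$
\mathbf E[X^ke^{-\eta|X|}]\ge c^{1+|k|}k!.\tag{5.6}
$$

The identity $\mathbf E\mathcal LX^k=0$ gives

$$
C|k|\,\mathbf EX^k\ge\alpha_jk_j(k_j-1)\,\mathbf EX^{k-e_j}.
$$

If $k_j\ge2$ is a largest coordinate of $k$, it follows that $\mathbf EX^k\ge ck_j\mathbf EX^{k-e_j}$. By (2.3), $\pi_\varepsilon$ is the convolution of $\pi_0$ with a law on the orthant. So $\mathbf E_\varepsilon X^k\ge\mathbf E_0X^k>0$ for $k\in\{0,1\}^d$. Iterating, we obtain $\mathbf EX^k\ge c^{1+|k|}k!$. Then (5.6) follows from

$$
(\mathbf EX^k)^2\le\mathbf E[X^ke^{-\eta|X|}]\,\mathbf E[X^ke^{\eta|X|}],\qquad\mathbf E[X^ke^{\eta|X|}]\le C\eta^{-|k|}k!.
$$

For $t>0$, the Laplace exponent $v_j(t,\cdot)$ is bounded by (5.1). It therefore belongs to a compound Poisson law of intensity $\bar v_j=\sup_\lambda v_j(t,\lambda)\le Ce^{-\kappa t}/t$. By (2.1), $X(t)$ depends on $X(0)$ only through a vector $K$ of Poisson counts, whose conditional law is

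$$
\Pi_k(\bar v,x)=\prod_je^{-\bar v_jx_j}\frac{(\bar v_jx_j)^{k_j}}{k_j!}.\tag{5.7}
$$

The norm to be estimated is thus at most that of the operator $f\mapsto\mathbf E[f(K)\mid X]-\mathbf Ef(K)$. The squared Hilbert–Schmidt norm of this operator is

$$
\sum_k\frac{\mathbf E\,\Pi_k(\bar v,X)^2}{\mathbf E\,\Pi_k(\bar v,X)}-1.
$$

The term $k=0$ is at most one. For $k\ne0$ and $|\bar v|\le\eta$, Lemma 5.2 and (5.6) bound the $k$th term by

$$
\frac{\bar v^k\,\mathbf EX^{2k}}{k!\,\mathbf E[X^ke^{-\eta|X|}]}\le C^{|k|}\bar v^k.
$$

The squared norm is therefore at most $C|\bar v|$ for large $t$. For bounded $t$ we use the contraction property. Summing covariances gives the variance bound. ∎

**Proof of Proposition 3.2.** Write $a_d=\Psi(\rho,\gamma)$, and regard $\nabla\Psi$ as a $d\times(d+1)$ matrix. Put $\tilde x=(1,x^{\mathrm T})^{\mathrm T}$ and

$$
w(x)=g(x)\,\nabla\Psi\,\big(\mathbf E[g(X)\tilde X\tilde X^{\mathrm T}]\big)^{-1}\tilde x.
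$$

The inverse exists because $X$ has a nonsingular covariance, as shown in the next proof. The least squares formula, ergodicity and the delta method give

$$
\hat a_d-\varepsilon=\frac1n\sum_{m=1}^n\langle w(X(m-1)),\zeta_m\rangle+o_P(n^{-1/2}).
$$

By the martingale central limit theorem, the limit variance is $s^2=\mathbf E[w(X)^{\mathrm T}\Sigma(X)w(X)]$, where

$$
\Sigma(x)=\int_0^1e^{-B(1-t)}\operatorname{diag}\big(\sigma_j^2\,\mathbf E[X_j(t)\mid X(0)=x]\big)e^{-B^{\mathrm T}(1-t)}dt.
$$

This matrix dominates its value at $x=0$, $\varepsilon=0$, which is positive definite by Condition 2.1. Hence $s^2\ge c|\mathbf Ew(X)|^2$.

Since $\mathbf E[w(X)\tilde X^{\mathrm T}]=\nabla\Psi$, the vector $\mathbf Ew(X)$ equals $\nabla_\rho\Psi$. This is the last row of the invertible matrix $B(I-e^{-B})^{-1}$. It is nonzero and does not depend on $g$ or $\varepsilon$. ∎

**Proof of Proposition 3.3.** The stationary covariance $\Gamma_\varepsilon$ solves

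$$
B\Gamma_\varepsilon+\Gamma_\varepsilon B^{\mathrm T}=\operatorname{diag}(\sigma_j^2\,\mathbf E_\varepsilon X_j).
$$

Hence $\Gamma_\varepsilon\ge\Gamma_0>0$ and $\sigma_d^2=2(B\Gamma_\varepsilon)_{dd}/\mathbf E_\varepsilon X_d$. The lag-one covariance is $e^{-B}\Gamma_\varepsilon$.

By Lemma 5.2, Theorem 2.3 and the Markov property, the empirical means and the empirical second moments at lags zero and one have variances at most $C/n$. The estimators are functions of these moments. Under Condition 3.1, these functions are smooth near the compact set of true moments and return the true parameters on it. ∎

The next lemma is the main step. Write $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We shall use the elementary bound

$$
\int_0^uz^{1+s}p(z)e^{-c\varepsilon z}dz\le C\delta^{-s}J(\delta),\qquad\delta=\varepsilon\vee u^{-1}>0,\tag{5.8}
$$

valid for $u\in[1,\infty]$ and $s\in\{0,2\}$. To check it, split the integral at $1/\delta$. The second part is present only if $\delta=\varepsilon$. It is then at most $Cp(1/\varepsilon)\varepsilon^{-2-s}$, and (4.1) applies.

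**Lemma 5.3.** *For $0\le\varepsilon'<\varepsilon\le1$ and all $T>0$,*

$$
\int h^2\big(Q_T^\varepsilon(x,\cdot),Q_T^{\varepsilon'}(x,\cdot)\big)\,\pi_\varepsilon(dx)\le C\mathcal D(\varepsilon,\varepsilon'),
$$

*with $C$ independent of $T$. Also $h^2(\pi_\varepsilon,\pi_{\varepsilon'})\le C\mathcal D(\varepsilon,\varepsilon')$.*

**Proof.** Put $\theta=\varepsilon-\varepsilon'$. Fix a large $N$ and a starting point $x\in(0,\infty)^d$, and let $w(t)=v(T-t,N\mathbf 1)$.

*Step 1: the skeleton.* Given $X(t)$, let $K(t)$ have the law $\Pi_k(w(t),X(t))$ of (5.7). Its conditional generating function is

$$
\Phi=\exp\Big\{-\sum_jw_jx_j(1-\zeta_j)\Big\}
$$

at $x=X(t)$, where $\zeta$ is the formal variable. Since $w'=\phi(w)$, direct differentiation gives

$$
\begin{aligned}
(\partial_t+\mathcal L)\Phi={}&\sum_ja_jw_j(\zeta_j-1)\Phi\\
&+\sum_j\Big[\alpha_jw_j\zeta_j(\zeta_j-1)+\sum_{i\ne j}b_{ij}\frac{w_i}{w_j}(\zeta_i-\zeta_j)\Big]\partial_{\zeta_j}\Phi.
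\end{aligned}
$$

Compare coefficients and apply Itô's formula. The law of $K(t)$ then solves the forward equation with jump rates

$$
k\to k+e_j:\ \ w_j(a_j+\alpha_jk_j),\qquad k\to k-e_j+e_i:\ \ b_{ij}k_j\frac{w_i}{w_j}.\tag{5.9}
$$

Let $\mu_t$ and $\nu_t$ be the laws of $K(t)$ under $\varepsilon$ and $\varepsilon'$, both started from $X(0)=x$. They agree at $t=0$, and both are strictly positive by the forward equation. Let $r(k,l)$ denote the rates under $\varepsilon'$. Under $\varepsilon$ there is an additional rate $\theta w_d$ for $k\to k+e_d$.

*Step 2: a truncated divergence.* Put $R=\nu_t/\mu_t$ and $U=R\wedge2$. Define

$$
D_t=\sum_k\mu_t(k)f(R(k)),\qquad f(R)=\begin{cases}(R-1)^2/2,&R\le2,\\R-3/2,&R>2.\end{cases}
$$

Then $D_0=0$ and $h^2(\mu_t,\nu_t)\le2D_t$.

The partial derivatives of $\mu f(\nu/\mu)$ in $\nu$ and $\mu$ are $U-1$ and $(1-U^2)/2$, which are bounded. On $[0,T]$ the rates grow at most linearly in $k$, and both laws have bounded means. We may therefore differentiate and rearrange the series. The jump $k\to l$ contributes $\mu_t(k)r(k,l)$ times

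$$
(U(l)-U(k))\Big(R(k)-\frac{U(l)+U(k)}2\Big)\le-\frac12(U(l)-U(k))^2.
$$

The inequality holds because $R(k)>U(k)$ implies $U(k)=2\ge U(l)$. With $\Delta_k=|U(k+e_d)-U(k)|\le2$, we obtain

$$
D_t'\le2\theta w_d\sum_k\mu_t(k)\Delta_k-\frac12\sum_{k,l}\mu_t(k)r(k,l)(U(l)-U(k))^2.\tag{5.10}
$$

*Step 3: routing the extra immigrant.* Let $\mathcal P$ be the possibly empty set of sources $j$ with $j\to d$. To each $k$ assign the jump $k\to k+e_d$ and the paths

$$
k\to k+e_j\to k+e_d,\qquad j\in\mathcal P.
$$

No jump is assigned to two different values of $k$.

Put $\bar x_j(k)=\mathbf E_\varepsilon[X_j(t)\mid K(t)=k,\,X(0)=x]$. By (5.7),

$$
(k_j+1)\mu_t(k+e_j)=w_j\bar x_j(k)\mu_t(k).
$$

In the last sum of (5.10), the weights of the assigned jumps, divided by $\mu_t(k)$, are therefore as follows. The direct jump has weight $w_d(\varepsilon'+\alpha_dk_d)$. The two jumps through $k+e_j$ have weights $w_j(a_j+\alpha_jk_j)$ and $b_{dj}w_d\bar x_j(k)$.

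By Cauchy–Schwarz, a path with weights $C_1,C_2$ contributes at least $\Delta_k^2/(C_1^{-1}+C_2^{-1})$ to that sum. Maximize over $\Delta_k$. The net contribution of $k$ to (5.10), divided by $\mu_t(k)$, is then at most each of

$$
4\theta w_d,\qquad\frac{2\theta^2w_d}{\varepsilon'+\alpha_dk_d},\qquad 2\theta^2\Big[\frac{w_d^2}{w_j(a_j+\alpha_jk_j)}+\frac{w_d}{b_{dj}\bar x_j(k)}\Big]\quad(j\in\mathcal P).
$$

Recall that $\theta+\varepsilon'=\varepsilon$, and that $w_d\le Cw_j$ by Lemma 5.1. Taking the smallest of these bounds gives

$$
D_t'\le C\theta^2w_d\sum_k\mu_t(k)\Big[\frac1{\varepsilon+k_d+\sum_{j\in\mathcal P}\bar x_j(k)}+\sum_{j\in\mathcal P}\frac1{1+k_j}\Big].
$$

Now apply Jensen's inequality, integrate in time, and average $x$ over $\pi_\varepsilon$. With $v(s)=v(s,N\mathbf 1)$ and $Y^+=\sum_{j\in\mathcal P}X_j$, we get

$$
\int D_T\,d\pi_\varepsilon\le C\theta^2\int_0^\infty v_d(s)\,\mathbf E\Big[\frac1{\varepsilon+K_d+Y^+}+\sum_{j\in\mathcal P}\frac1{1+K_j}\Big]ds.\tag{5.11}
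$$

Here $X$ has law $\pi_\varepsilon$, and given $X$ each $K_j$ is Poisson with mean $v_j(s)X_j$.

*Step 4: evaluation.* We use $|v(s)|\le Ce^{-\kappa s}/s$ and bound three contributions.

First let $j\in\mathcal P$ and $q=\min\{1/2,a_j/\alpha_j\}$. By (2.3) and (5.2), $\mathbf Ee^{-\lambda X_j}\le C\lambda^{-q}$. Hence

$$
\mathbf E\frac1{1+K_j}=\int_0^1\mathbf Ee^{-yv_jX_j}dy\le Cv_j^{-q}.
$$

These terms contribute at most $C\int_0^\infty v_j^{1-q}ds\le C$ to the integral in (5.11).

Second, $\mathbf E[K_d^{-1};K_d\ge1\mid X]\le\min\{v_dX_d,\,2/(v_dX_d)\}$. So the event $\{K_d\ge1\}$ contributes at most

$$
\mathbf E\int_0^\infty\min\{CX_d/s^2,\,2/X_d\}\,ds\le C.
$$

Third, on $\{K_d=0\}$ we use

$$
\int_0^\infty v_de^{-v_dX_d}ds\le\int_0^\infty\min\{Ce^{-\kappa s}/s,\,1/X_d\}\,ds\le C(1+Z).
$$

It remains to bound

$$
\mathbf E\frac{1+Z}{\varepsilon+Y^+}=\int_0^\infty\!\!\int_0^\infty e^{-\varepsilon r}\,\mathbf E[e^{-rY^+};1+Z>z]\,dz\,dr.\tag{5.12}
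$$

Put $p_*=L_1^{\beta_1}p$, a slowly varying function. We claim that

$$
\mathbf E[e^{-rY^+};1+Z>z]\le Ce^{-\varepsilon z/\alpha_d}(1+r+z)^{-\beta_1}p_*(z).\tag{5.13}
$$

For $z\ge1$, bound the indicator by $e^e\exp(-e^zX_d)$ and use (2.3) at $\lambda=e^ze_d+r\sum_{j\in\mathcal P}e_j$. By monotonicity, the lower bounds in (5.3) and (5.4) still hold. For $j\in\mathcal P$, (5.2) improves them to $\alpha_jV_j\ge\log(1+r+z)-C$. This gives (5.13). For $z<1$, drop the indicator and take $\lambda=r\sum_{j\in\mathcal P}e_j$.

Substitute $u=r+z$ in (5.12), and use $\int_0^up_*(z)dz\le Cup_*(u)$. By (5.8), the result is at most

$$
C\int_0^\infty up(u)e^{-c\varepsilon u}du\le CJ(\varepsilon).
$$

Since $J(\varepsilon)\ge J(1)>0$, the right side of (5.11) is at most $C\theta^2J(\varepsilon)$, uniformly in $N$ and $T$.

As $N\to\infty$, $K(T)/N$ converges in law to $X(T)$ under both parameters. The distance $h^2$ is lower semicontinuous under weak convergence, so Fatou's lemma proves the first assertion. Letting $T\to\infty$ proves the second in the same way. ∎

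**Proof of Theorem 4.1.** We use a Hellinger process argument of the type in Kabanov et al. (1986). Assume $\varepsilon'<\varepsilon$, and work under $\mathbf P_\varepsilon$.

For $0\le m\le n$, consider the two conditional laws of the $m$th observation given the past. Let $h_m$ be their squared Hellinger distance. Let $R_m$ be the density of the absolutely continuous part of the $\varepsilon'$-law with respect to the $\varepsilon$-law. By Lemma 5.3,

$$
\bar h:=\sum_m\mathbf Eh_m\le Cn\mathcal D(\varepsilon,\varepsilon').
$$

Given the past, $\xi_m=\sqrt{R_m}-1$ has mean $-h_m/2$ and second moment at most $h_m$. Hence

$$
\mathbf E\Big|\sum_m\xi_m\Big|\le\sqrt{\bar h}+\bar h/2,\qquad\mathbf P\big(\min_m\xi_m<-1/2\big)\le4\bar h.
$$

Since $\log(1+\xi)\ge\xi-\xi^2$ for $\xi\ge-1/2$,

$$
\mathrm{TV}_n\le\mathbf E\Big(1-\prod_mR_m\Big)_+\le4\bar h+2\mathbf E\Big|\sum_m\xi_m\Big|+2\mathbf E\sum_m\xi_m^2\le2\sqrt{\bar h}+7\bar h.
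$$

As $\mathrm{TV}_n\le1$, this proves (4.3). The observation times played no role.

For the last assertion, let $\varepsilon'<\varepsilon$ have midpoint $\bar\varepsilon$. By (4.2),

$$
\mathcal D(t,\varepsilon')\ge\tfrac14\mathcal D(\varepsilon,\varepsilon')\ \ \text{if }t\ge\bar\varepsilon,\qquad\mathcal D(t,\varepsilon)\ge\tfrac14\mathcal D(\varepsilon,\varepsilon')\ \ \text{if }t\le\bar\varepsilon.\tag{5.14}
$$

In particular, $\max\{\mathcal D(\varepsilon,0),\mathcal D(\varepsilon,1)\}\ge H(1)/4$ for every $\varepsilon$. By continuity, for large $n$ we can choose $\varepsilon'\in[0,1]$ with $n\mathcal D(\varepsilon,\varepsilon')=4c_0$. If $c_0$ is small, then $\mathrm{TV}_n\le1/2$. The test comparing $T_n$ with the midpoint then errs with probability at least $1/4$ under one of the two values. Now apply (5.14). ∎

**Proof of Theorem 4.2.** Fix $\eta>0$ and a large $M\ge1$, to be chosen below. For large $n$, define $\delta_n<1$ by $nH(\delta_n)=M$. Put

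$$
\delta=\varepsilon\vee\delta_n,\qquad u=\begin{cases}\infty,&\varepsilon\ge\delta_n,\\1/\delta_n,&\varepsilon<\delta_n.\end{cases}
$$

Thus $\delta=\varepsilon\vee u^{-1}$ and $nH(\delta)\ge M$.

Let $G$ be a nondecreasing $C^1$ function that equals $z_+^2$ for $z\le1$ and is constant for $z\ge2$. Put $G_u(z)=u^2G(z/u)$ and $G_\infty(z)=z_+^2$. For $z\ge0$ we have $G_u(z)\asymp(z\wedge u)^2$ and $0\le G_u'(z)\le C(z\wedge u)$. Integrating the tail bounds (2.6) and (5.5), and using (5.8), gives

$$
\begin{gathered}
\mathbf EG_u(Z)\ge cJ(\delta),\qquad\mathbf EG_u(Z)^2\le C\delta^{-2}J(\delta),\\
\mathbf E\big(G_u'(Z)+SG_u(Z)\big)^2\le CJ(\delta).
\end{gathered}\tag{5.15}
$$

Define

$$
\xi_u=\alpha_dG_u'(Z)-\big(\varepsilon-(BX)_d\big)G_u(Z).
$$

For finite $u$, the function $f(x)=\int_0^{x_d}G_u(-\log y)\,dy$ is $C^2$ on the closed orthant with bounded derivatives, and $\mathcal Lf(X)=-\xi_u$. So $\mathbf E\xi_u=0$. If $u=\infty$, then $\varepsilon>0$ and the same identity follows by dominated convergence. Since $|(BX)_d|\le S$ and $\varepsilon\le\delta$, (5.15) gives $\mathbf E\xi_u^2\le CJ(\delta)$.

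Let $\tilde\xi_u$ be $\xi_u$ with $\sigma_d^2$ and the $b_{dj}$ replaced by their estimates. An argument $m$ indicates evaluation at $X(m)$. Then

$$
\check\varepsilon_n-\varepsilon=\frac{\sum_m\tilde\xi_\infty(m)}{\sum_mZ(m)^2}.\tag{5.16}
$$

*The denominator.* By Theorem 2.3, (5.15) and Chebyshev's inequality,

$$
\sum_mZ(m)^2\ge c\sum_mG_u(Z(m))\ge c\,nJ(\delta)
$$

outside an event of probability at most $C/(nH(\delta))\le C/M$. Fix $M$ so that this is at most $\eta$. Below, $C_\eta$ may depend on $\eta$ and $M$.

*The truncated numerator.* By (3.2), for large $n$ the following holds with probability at least $1-\eta$. The thresholding sets exactly the zero coefficients $b_{dj}$ to zero, and all estimation errors are at most $C_\eta n^{-1/2}$. On this event,

$$
|\tilde\xi_u-\xi_u|\le C_\eta n^{-1/2}\big(G_u'(Z)+SG_u(Z)\big).
$$

Apply Markov's inequality to the sum of these errors, and Theorem 2.3 to $\sum_m\xi_u(m)$. Outside a further event of probability $\eta$, we get

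$$
\Big|\sum_m\tilde\xi_u(m)\Big|\le C_\eta\sqrt{nJ(\delta)}.
$$

*The remainder.* This term occurs only if $u=1/\delta<\infty$, and then $nH(\delta)=M$. On the event where the preliminary estimators are accurate,

$$
|\tilde\xi_\infty-\tilde\xi_u|\le C(\delta+S)Z^21_{\{Z>u\}}.
$$

The remainder therefore contributes at most $C(\delta+\max_mS(m)1_{\{Z(m)>u\}})$ to (5.16). By (5.5) and (4.1), the second moment of this maximum is at most

$$
Cn\delta^2p(1/\delta)\le CM\delta^2.
$$

So the contribution is at most $C_\eta\delta$ outside an event of probability $\eta$. Here $\delta=\sqrt M\,(nJ(\delta))^{-1/2}$.

Altogether, with probability at least $1-4\eta$,

$$
|\hat\varepsilon_n-\varepsilon|\le C_\eta(nJ(\delta))^{-1/2}.
$$

If $\delta=\varepsilon$, then $n\mathcal D(\hat\varepsilon_n,\varepsilon)\le n(\hat\varepsilon_n-\varepsilon)^2J(\varepsilon)\le C_\eta^2$. Otherwise $\hat\varepsilon_n\vee\varepsilon\le(1+C_\eta)\delta_n$, and (4.1) and (4.2) give $n\mathcal D(\hat\varepsilon_n,\varepsilon)\le(1+C_\eta)^2M$. ∎

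**Proof of Corollary 4.3.** Write $\mathcal D=\mathcal D(\varepsilon_n,\varepsilon_n')$. We may assume $\varepsilon_n'<\varepsilon_n$, and we put $\pi=\pi_{\varepsilon_n}$.

If $n\mathcal D\to0$, apply Theorem 4.1. If $n\mathcal D\to\infty$, then (5.14) and Theorem 4.2 show that the midpoint test is consistent. For this purpose the true values can serve as preliminary estimators. The same test gives the assertion about $\{\hat\varepsilon_n>\varepsilon_n/2\}$. Ratio consistency follows from the second form of (4.2).

For the converses, let $\tau_m(x)$ be the total variation distance between the two laws of $(X(1),\dots,X(m))$ given $X(0)=x$. The proof of Theorem 4.1 gives $\pi(\tau_m)\le C\sqrt{m\mathcal D}$. The triangle inequality gives $\pi(\tau_m)\le2\mathrm{TV}_m$.

Suppose that $n\mathcal D$ is bounded away from zero along a subsequence. By Theorem 4.2 and (5.14), there is a fixed integer $r$ with $\mathrm{TV}_{rn}\ge1/2$ for large $n$ in the subsequence. Coupling the chains block by block gives

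$$
\mathrm{TV}_{rn}\le\mathrm{TV}_0+r\pi(\tau_n)\le(2r+1)\mathrm{TV}_n.
$$

So $\mathrm{TV}_n$ does not tend to zero.

Suppose that $n\mathcal D$ is bounded along a subsequence. Fix $r$ so large that $m=\lceil n/r\rceil$ satisfies $\pi(\tau_m)\le1/4$ for large $n$. With $l=\lfloor\sqrt n\rfloor$, the Markov property gives

$$
\tau_m\le\tau_l+Q_l^{\varepsilon_n}\tau_m.
$$

Here $\pi(\tau_l)\to0$, and Theorem 2.3 shows that $Q_l^{\varepsilon_n}\tau_m-\pi(\tau_m)$ tends to zero in $L^2(\pi)$. Thus $\pi(\tau_m>1/2)\to0$.

By Lemma 5.3, the initial states can be coupled to agree with probability $1-o(1)$. Then couple $r$ successive blocks of length $m$ maximally. All blocks agree with probability at least $2^{-r}-o(1)$. So $\mathrm{TV}_n$ does not tend to one. ∎

**Proof of Corollary 4.4.** Here $p(z)=(1+z)^{-\beta}$. On $(0,1]$, the function $J(\varepsilon)$ has order $\varepsilon^{\beta-2}$, $\log(e/\varepsilon)$ or $1$, according as $\beta<2$, $\beta=2$ or $\beta>2$. In all cases,

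$$
H(t\varepsilon)\le Ct^{\beta\wedge1}H(\varepsilon),\qquad t,\varepsilon\in(0,1].\tag{5.17}
$$

Define $\varepsilon_n^*$ by $nH(\varepsilon_n^*)=1$. Then

$$
r_n(\varepsilon)\asymp\bar r_n:=\big(nJ(\varepsilon\vee\varepsilon_n^*)\big)^{-1/2}\ge\varepsilon_n^*.
$$

Suppose that $n\mathcal D(\hat\varepsilon_n,\varepsilon)\le M$. If $\hat\varepsilon_n\le2\varepsilon$, then $J(2\varepsilon)\ge J(\varepsilon)/4$ gives $|\hat\varepsilon_n-\varepsilon|\le2\sqrt M\,\bar r_n$. Otherwise $nH(\hat\varepsilon_n)\le4M$, and (5.17) gives $|\hat\varepsilon_n-\varepsilon|\le\hat\varepsilon_n\le C_M\varepsilon_n^*$. Theorem 4.2 now proves the upper bound.

For the lower bound, let $t>0$ be small. If $\varepsilon\ge\varepsilon_n^*$, then $\bar r_n\le\varepsilon$, and $\varepsilon'=\varepsilon-t\bar r_n$ satisfies $n\mathcal D(\varepsilon,\varepsilon')=t^2$. If $\varepsilon<\varepsilon_n^*$, then $\bar r_n=\varepsilon_n^*$, and $\varepsilon'=\varepsilon+t\varepsilon_n^*$ satisfies

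$$
n\mathcal D(\varepsilon,\varepsilon')\le nH(t\varepsilon_n^*)\le Ct^{\beta\wedge1}.
$$

In both cases (4.3) gives $\mathrm{TV}_n\le1/2$ for small $t$. ∎

**Proof of Corollary 4.5.** Here $p=L_{d-1}^{-\beta}$ is slowly varying, so $H(\varepsilon)\sim p(1/\varepsilon)/2$ as $\varepsilon\downarrow0$. Also $L_{d-1}(1/\varepsilon_n)\sim s_n$. Hence $nH(\varepsilon_n)\asymp ns_n^{-\beta}$, and Corollary 4.3 applies. ∎
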